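# Maximum Entropy is a 7/5-Approximation Algorithm for the TSP on Planar Half-Integral Cycle Cut Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Klein, and Williamson showed that the maximum entropy algorithm for the TSP has ratio at most $10/7$ on half-integral cycle cut instances. They also gave a lower bound of $11/8$, using instances whose LP solution has planar support. We ask whether planarity matters, and show that it does. On half-integral cycle cut instances with planar support and arbitrary metric costs, the expected cost of the algorithm is at most $7/5$ times the cost of the LP solution. Without planarity this bound is false.

Our non-planar examples also raise the lower bound for graph TSP. We obtain $25/18$ times the optimum when the algorithm starts from an extreme point of the LP, and $53/38$ when it may start from any optimal solution. Like the $11/8$ bound, these two bounds hold after shortcutting for a worst-case choice of minimum matching and Eulerian tour.

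## 1 Introduction

An instance of the metric traveling salesman problem (TSP) consists of a set $V$ of $n$ cities and symmetric costs $c$ obeying the triangle inequality. We seek a cheapest Hamiltonian cycle, and write OPT for its cost. In *graph TSP*, the costs are the distances in an unweighted graph. The standard lower bound on OPT is the Subtour LP:

$$
\min\ c(x)\quad\text{s.t.}\quad x(\delta(v))=2\ \ (v\in V),\qquad x(\delta(S))\ge 2\ \ (\emptyset\ne S\subsetneq V),\qquad 0\le x\le 1 .
$$

The algorithm of Christofides [Chr76] and Serdyukov [Ser78] adds to a minimum spanning tree a cheapest perfect matching on its odd-degree vertices. Its cost is at most $3/2$ times the LP value [Wol80]. The *maximum entropy algorithm* [AGM+17, OSS11] uses a random tree instead, drawn from the distribution of largest entropy whose marginals are given by an LP solution. Karlin, Klein, and Oveis Gharan [KKO24] proved that a version based on 1-trees (spanning trees with one extra edge) beats $3/2$ by a very small constant. We study that version. For half-integral solutions, Klein and Taziki [KT25] bound its ratio by $1.49776$.

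Much more is known on the half-integral cycle cut instances of Jin, Klein, and Williamson. On this class a specialized algorithm achieves $4/3$ [JKW25a], and maximum entropy achieves $10/7$ [JKW26]. Maximum entropy is no better than $11/8$, even for graph TSP [JKW25b].

The proof of the $10/7$ bound treats the four edges leaving a tight set symmetrically. In a plane graph, however, these edges have a cyclic order. The instances behind the $11/8$ bound have planar support, as do the classical instances with integrality gap $4/3$. This suggests a question that, to our knowledge, has not been considered: *does the algorithm perform better when the support of the LP solution is planar?*

### 1.1 Our Contribution

**Definition 1.1.** Let $x$ be feasible for the Subtour LP. A set $S$ is *tight* if $x(\delta(S))=2$. We call $(c,x)$ a *half-integral cycle cut instance* if $x$ takes values in $\{0,\frac12,1\}$ and every tight set with at least two vertices can be partitioned into two tight sets. The instance is *planar* if the support graph of $x$ is planar.

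Planarity is a condition on $x$ alone; the metric is arbitrary.

**Theorem 1.2.** *Let $(c,x)$ be a planar half-integral cycle cut instance. Let $T$ be a maximum entropy 1-tree with marginals $x$, for any root, and let $M$ be a cheapest perfect matching on its odd-degree vertices. Then*
$$\mathbb E[c(T)+c(M)]\le \tfrac75\,c(x).$$

Next we show what a crossing can do, even when every edge of the support costs 1.

**Theorem 1.3.** *There are three infinite families of graph TSP instances, each with a specified root and an optimal LP solution $x$ that is half-integral and cycle cut, such that the following holds with probability $1-o(1)$. For some cheapest matching and some Eulerian tour, the algorithm run on $x$ returns a Hamiltonian cycle of cost at least*

- *(a) $(\frac{25}{18}-o(1))\,\mathrm{OPT}$ in the first family, where the graph is cubic and $x$ is an extreme point;*
- *(b) $(\frac{53}{38}-o(1))\,\mathrm{OPT}$ in the second family;*
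- *(c) $(\frac75-o(1))\,c(x)$ in the third family.*

*The same bounds hold for $c(T)+c(M)$, whichever cheapest matching is used.*

Here $25/18\approx1.389$ and $53/38\approx1.395$. Part (a) improves the bound $11/8=1.375$ of [JKW25b] under that paper's conventions. In (b) and (c), $x$ is not an extreme point, and (c) is measured against the LP rather than OPT. A weighted version of (c) shows that Theorem 1.2 needs planarity. We have not optimized its constant.

**Proposition 1.4.** *For every $\varepsilon>0$ there is a half-integral cycle cut instance, with a specified root, on which $\mathbb E[c(T)+c(M)]\ge(\frac{41}{29}-\varepsilon)\,c(x)$. Note that $\frac{41}{29}>\frac75$.*

Our upper bound follows the framework of [JKW25a, JKW26]: we correct the parities of $T$ from the top of a hierarchy of tight sets downward, tracking the parity pattern on each cut. The use of an invariant region of distributions comes from [JKW25a]. The new ingredient is *lookahead*. In [JKW26], the correction at a set ignores the edges of $T$ inside its children. In a plane graph, one such edge can help two sets at once or hurt both, and we let the correction inspect it.

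Our lower bounds start from the ladder underlying the $k$-donuts of [BS21, JKW25b]. We introduce a crossing in each of its squares and place three such ladders along the paths of the classical $4/3$ example.

We do not determine the exact ratio on planar half-integral cycle cut instances. It lies between $11/8$ and $7/5$.

## 2 Preliminaries and the Algorithm

Replace each edge of value 1 by two parallel edges of value $\frac12$. The support becomes a 4-regular, 4-edge-connected multigraph $G$, in which tight sets have four boundary edges. Both a tight set and its complement induce connected subgraphs, since two components would need eight boundary edges.

Fix a root $r$. Splitting $V-r$ repeatedly into two tight sets gives a binary tree $\mathcal T$. If $S$ has children $A$ and $B$, then exactly two edges join $A$ to $B$. These are called *cycle partners*. Each of $\delta(A)$ and $\delta(B)$ contains two edges of $\delta(S)$. We call this partition of $\delta(S)$ the *own pairing* of $S$.

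We use the following description of the algorithm [JKW26, Section 2]. The maximum entropy 1-tree $T$ contains one edge from every pair of cycle partners, and one edge from each pair in the own pairing of $V-r$. All these choices are uniform and independent.

A *join* is an edge set $J$ such that every vertex has even degree in the multigraph $T+J$. Every join satisfies $c(M)\le c(J)$. If $c$ is the shortest-path metric of a graph, then $c(M)$ equals the minimum length of a join in that graph [EJ73].

**Chains.** We group the sets of $\mathcal T$ into chains, as in the hierarchies of [KKO20, JKW25a]. Given a non-singleton $S\in\mathcal T$, start with the sequence of its two children. Each member of the sequence has one pair of boundary edges on its left and one on its right. Whenever these two pairs form the own pairing of a non-singleton member, replace that member by its children, in the appropriate order.

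This ends with *parts* $K_1,\dots,K_k$, where $k\ge2$, and pairs of edges $L_0,\dots,L_k$, called *links*, such that
$$\delta(K_i)=L_{i-1}\cup L_i,\qquad \delta(S)=L_0\cup L_k .$$
The *inner* links $L_1,\dots,L_{k-1}$ are pairs of cycle partners, and $\{L_0,L_k\}$ is the own pairing of $S$. No non-singleton part $K_i$ has own pairing $\{L_{i-1},L_i\}$.

Apply this construction to $V-r$, and then recursively to its non-singleton parts. We call $V-r$ and all the resulting parts *nodes*. Each edge lies in $\delta(r)$ or in an inner link of exactly one node.

For the rest of this section and in Section 3, $G$ is embedded in the plane. The boundary of a tight set is a minimal cut, so it forms a 4-cycle in the dual graph. Two boundary edges are *opposite* if they are opposite on this cycle.

**Lemma 2.1.** *Let $S$ be a non-singleton node. In each link of $S$, one edge can be labeled upper and the other lower so that the following hold.*

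- *(a) In $\delta(S)$ and in each $\delta(K_i)$, two edges are opposite exactly when they lie in different links and on different levels.*
- *(b) The own pairing of a non-singleton $K_i$ consists of its two upper edges and its two lower edges.*

*Proof.* Contract each part and $V-S$, and delete loops. The result is a plane cycle on $k+1\ge3$ vertices with every edge doubled. Each link bounds a face, because the vertices not incident to it form a path and so lie on one side of it. There are two other faces, and every link has one edge on each. Label the edges by these two faces. Contraction preserves the dual cycles of the remaining cuts, which gives (a).

Four edges have three pairings. By (a) applied to $K_i$, its own pairing is not the pairing into opposite edges. By construction it is not $\{L_{i-1},L_i\}$. This leaves the pairing in (b). ∎

**Patterns.** The *pattern* $X_S$ is the set of edges of $\delta(S)$ with odd multiplicity in $T+J$. It will always have even size. In terms of the links and levels of $S$, it is

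- *diagonal* if it has one edge from each of $L_0,L_k$, on different levels;
- *flat* if it has one edge from each, on the same level;
- *one-sided* if it equals $L_0$ or $L_k$;
- *null* if it is empty or all of $\delta(S)$.

We call $S$ *odd* in the first two cases and *even* in the last two. Lemma 2.1 gives the type of a part's pattern in terms of the links and levels of its parent. For singleton parts, we take this table as the definition.

| $X_{K_i}$, described in the chain of $S$ | Type for $K_i$ |
|---|---|
| one edge from each link, on different levels | diagonal |
| one edge from each link, on the same level | one-sided |
| $L_{i-1}$ or $L_i$ | flat |
| no edges or all four | null |

## 3 Analysis

We construct a random join that contains each edge of $G$ with probability $\frac15$.

Suppose that a node $K$ has exactly two parts and a flat pattern. If $T$ takes the edge of the inner link on the level opposite to the pattern, then both parts are diagonal, and hence odd. Otherwise both are one-sided, and hence even. We therefore say that $K$ *prefers* the flat pattern on the level opposite to this edge of $T$. Every other part receives a preferred flat pattern by an auxiliary fair coin.

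A flat pattern is *lucky* if it is preferred and *unlucky* otherwise. The *choices inside $K$* are the choices of $T$ on links within $K$, together with the auxiliary coins of $K$ and of the nodes it contains. They are independent fair coins, and one of them is the preference of $K$.

We process the nodes from the top down. When we reach $S\neq V-r$, its pattern is already determined.

- If $S$ is odd, we add no edge from its inner links.
- If $S$ is even, we add exactly one edge from each inner link. We write $b_i=0$ if we add a second copy of the edge of $T$ in $L_i$, and $b_i=1$ if we add the other edge.

Thus $b_i$ is the common parity of the two edges in $L_i$. The bits $b_0$ and $b_k$ are read from $X_S$. The part $K_i$ is null if $b_{i-1}=b_i$ and flat otherwise. Its preference is a wish for $(b_{i-1},b_i)$ to be a particular one of $(0,1)$ and $(1,0)$. In every case, each part receives a pattern of even size.

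Our rules will use only $X_S$, the edges of $T$ in the links of $S$, the preferences of the parts, and fresh randomness.

One more quantity is needed to use the two edges of a link equally often. Let $K$ have two parts. If $K$ is null, exactly one edge of its inner link makes both parts flat when added. Set $Z_K=1$ if this edge is upper and $Z_K=-1$ if it is lower. Set $Z_K=0$ if $K$ is not null. For a fixed null pattern, changing the preference of $K$ changes the sign of $Z_K$.

**Definition 3.1.** A non-singleton node $K\ne V-r$ is *$(y,\lambda)$-balanced* if the following hold.

- (i) Its pattern is diagonal, one-sided, flat, and null with probabilities $\frac35-y$, $y$, $y$, and $\frac25-y$, respectively. It is unlucky with probability $\frac1{10}-\lambda$.
- (ii) Both $\lambda$ and $\lambda+\frac38y-\frac1{10}$ lie in $[0,\frac1{80}]$.
- (iii) The pair consisting of $X_K$ and the preference of $K$ is independent of the other choices inside $K$. Given any particular diagonal or one-sided pattern, the preference is uniform.
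- (iv) If $K$ has two parts, then $|\mathbb E Z_K|\le y/2$.

A balanced node is even with probability $\frac25$. Condition (ii) implies
$$\tfrac7{30}\le y\le\tfrac3{10}.\tag{1}$$

**Lemma 3.2.** *Let $S$ be $V-r$ or a balanced node, processed by rules of the above form, and let $K$ be a non-singleton part of $S$. Then $K$ satisfies (iii). Moreover, $K$ is $(\frac3{10},0)$-balanced if all of the following hold:*

1. *$S$ is odd with probability $\frac35$.*
2. *Given that $S$ is odd, $K$ is diagonal or one-sided with probability $\frac12$ each.*
3. *Given that $S$ is even, $K$ is lucky, unlucky, and null with probabilities $\frac12,\frac14,\frac14$.*

*Proof.* The data used to process $S$ are jointly independent of the choices inside $K$ other than its preference. Also, $K$ is diagonal or one-sided only when $S$ is odd, and then its preference is not consulted. This proves (iii).

Conditions 1–3 give (i) with $y=\frac3{10}$ and $\lambda=0$. These values satisfy (ii). Finally, $|\mathbb EZ_K|\le\mathbb P[K\text{ is null}]=\frac1{10}\le y/2$. ∎

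We will use the following *greedy rule* for a part $K_i$ when $b_{i-1}$ is known. If $b_{i-1}$ has the value that $K_i$ wishes for, set $b_i=1-b_{i-1}$. Otherwise choose $b_i$ uniformly. If $b_{i-1}$ is independent of the preference of $K_i$, then $K_i$ is lucky, unlucky, and null with probabilities $\frac12,\frac14,\frac14$. The following lemma uses this rule for the base case.

**Lemma 3.3.** *We can process $V-r$ so that $r$ has even degree, every edge in a link of $V-r$ is added with probability $\frac15$, and every non-singleton part is balanced.*

*Proof.* Here all the links $L_0,\dots,L_k$ are at our disposal, and each contains one independent uniform edge of $T$.

With probability $\frac35$, add nothing. Then $V-r$ is odd, and each part is diagonal or one-sided with equal probability. With probability $\frac25$, choose $b_0$ uniformly, apply the greedy rule to $K_1,\dots,K_k$ in order, and add one edge from each link according to the bits. In both cases $r$ has even degree.

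The bits are independent of the edges of $T$ in these links, so each edge is added with probability $\frac25\cdot\frac12$. Lemma 3.2 completes the proof. ∎

There are two inductive steps, according to the number of parts.

**Lemma 3.4.** *Let $S$ be balanced and have two parts. We can process $S$ so that each edge of its inner link is added with probability $\frac15$, and its non-singleton parts are balanced.*

*Proof.* Let $S$ be $(y,\lambda)$-balanced and put $z=\frac25-y$. By (1), $z\ge\frac1{10}$.

When $S$ is even, only $b_1$ is to be chosen, and each part can be made flat in exactly one way. Call a part *ready* if that flat pattern would be lucky. By (iii), the two parts are ready independently with probability $\frac12$, even given $X_S$ and the edge of $T$ in $L_1$. We use the following rules, with $\gamma\in[-1,1]$ to be fixed below.

1. If $S$ is one-sided, one part must be flat and the other null. If exactly one part is ready, make it flat. Otherwise there is a *tie*, and we add the upper edge with probability $(1+\gamma)/2$ and the lower edge otherwise.
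2. If $S$ is null, make both parts flat, with one exception: if neither is ready, then with probability $4\lambda/z\le\frac12$ make both null.

*Edge probabilities.* An edge is added with probability $\frac25$. In rule 1, the edge of $T$ in $L_1$ is uniform by (iii). So in the absence of a tie, the added edge is equally likely to be upper or lower. Ties have total probability $y/2$. In rule 2, the exception occurs with conditional probability $\lambda/z$, independently of $Z_S$. Hence
$$
\mathbb P[\text{upper edge added}]-\mathbb P[\text{lower edge added}]
=\frac{\gamma y}{2}+\Big(1-\frac{2\lambda}{z}\Big)\mathbb EZ_S .
$$
By (iv), some $\gamma\in[-1,1]$ makes this zero. Each edge is then added with probability $\frac15$.

*Patterns of the parts.* Since the edge of $T$ is uniform in a tie, so is $b_1$, whatever the value of $\gamma$. Fix a non-singleton part $K$. The table gives the joint probabilities of the types of $S$ and $K$.

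| Type of $S$ | $K$ diagonal | $K$ one-sided | $K$ lucky | $K$ unlucky | $K$ null |
|---|---|---|---|---|---|
| diagonal | $\frac3{10}-\frac y2$ | $\frac3{10}-\frac y2$ | 0 | 0 | 0 |
| lucky | $y-\frac1{10}+\lambda$ | 0 | 0 | 0 | 0 |
| unlucky | 0 | $\frac1{10}-\lambda$ | 0 | 0 | 0 |
| one-sided | 0 | 0 | $\frac{3y}8$ | $\frac y8$ | $\frac y2$ |
| null | 0 | 0 | $\frac z2$ | $\frac z2-\lambda$ | $\lambda$ |

Summing the columns shows that $K$ satisfies (i) with
$$y'=\tfrac25-\tfrac y2-\lambda,\qquad \lambda'=\lambda+\tfrac38y-\tfrac1{10}.$$
We have $\lambda'\in[0,\frac1{80}]$ by (ii) for $S$. Furthermore,
$$\lambda'+\tfrac38y'-\tfrac1{10}=\tfrac12\lambda'+\tfrac18\lambda\in[0,\tfrac1{80}].$$
So $K$ satisfies (ii), and (iii) follows from Lemma 3.2.

For (iv), condition on $X_S$, on a tie, and on $b_1$. The preference of $K$ is still uniform, so ties contribute nothing to $\mathbb EZ_K$. Outside ties, $K$ is null with total probability $y/4+\lambda$. Using (1) for both $S$ and $K$,
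$$|\mathbb EZ_K|\le\tfrac y4+\lambda\le\tfrac7{80}<\tfrac7{60}\le\tfrac{y'}2 .\qquad∎$$

**Lemma 3.5.** *Let $S$ be balanced and have $k\ge3$ parts. We can process $S$ so that each edge of its inner links is added with probability $\frac15$, and its non-singleton parts are balanced.*

*Proof.* Since $S$ has an auxiliary preference, $X_S$ is independent of all edges of $T$ inside $S$. Every part meets an inner link, so conditions 1 and 2 of Lemma 3.2 hold. We will choose the bits independently of the edges of $T$ in the inner links, which gives the edge probabilities. It remains to arrange condition 3.

Condition on $S$ being even, and let $\theta=\mathbb P[b_0\ne b_k]$. By (1), $\theta=\frac52y\in[\frac14,1]$. We prove by induction on $k\ge3$ that condition 3 can be met whenever $\theta\in[\frac14,1]$ and the end bits are independent of the preferences.

If $k>3$, apply the greedy rule to $K_1$. Given the end bits, $b_1\ne b_0$ with probability $\frac34$. Thus
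$$\mathbb P[b_1\ne b_k]=\tfrac34-\tfrac\theta2\in[\tfrac14,1],$$
and induction applies to the remaining parts.

Let $k=3$. Complementing all bits and wishes if necessary, assume $b_0=0$. For $i=1,3$, let $w_i=1$ if $K_i$ would be lucky when flat. Let $w_2=1$ if $K_2$ wishes for $(b_1,b_2)=(1,0)$. Otherwise set $w_i=0$. Given the end bits, these are three independent fair bits. We describe an outcome by a word in F (flat) and N (null).

*Case $b_3=1$.* The available outcomes are FFF, FNN, NNF, and NFN. The middle part is lucky in FFF exactly when $w_2=1$, and in NFN exactly when $w_2=0$. For a parameter $\zeta\in[0,\frac14]$, use FFF except as follows:

- if $w=(1,0,0)$, use FNN with probability $4\zeta$;
- if $w=(0,0,1)$, use NNF with probability $4\zeta$;
- if $w_1=w_3=0$, use NFN with probability $2\zeta$.

Each part is null with probability $\zeta$. A part is made null only when it would have been unlucky in FFF. The last exception leaves the middle part's chance of being lucky unchanged. So each part is lucky with probability $\frac12$.

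*Case $b_3=0$.* We use the outcomes FFN, FNF, and NFF. The middle part is lucky in FFN exactly when $w_2=1$, and in NFF exactly when $w_2=0$. If $w_2=1$, proceed as follows:

- if $w_3=0$, use FFN;
- if $w_1=w_3=1$, use FNF;
- if $w_1=0$ and $w_3=1$, use FNF with probability $\frac13$ and NFF otherwise.

Given $w_2=1$, each part is lucky with probability $\frac12$, and the three parts are null with probabilities $\frac16,\frac13,\frac12$. If $w_2=0$, use the mirror image of this rule. Overall, each part is lucky with probability $\frac12$ and null with probability $\frac13$.

Now choose $\zeta=\frac13-\frac1{12\theta}$, which lies in $[0,\frac14]$. Each part is lucky with probability $\frac12$ and null with probability $\theta\zeta+\frac{1-\theta}3=\frac14$, as required. ∎

*Proof of Theorem 1.2.* Apply Lemma 3.3, and then Lemmas 3.4 and 3.5 from the top down. Every vertex other than $r$ is a singleton part and receives a pattern of even size. The root also has even degree. So the added edges form a join $J$, which contains each edge of $G$ with probability $\frac15$. All edges of $G$ have value $\frac12$, and therefore
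$$\mathbb E[c(M)]\le\mathbb E[c(J)]=\tfrac25c(x).$$
Since $\mathbb E[c(T)]=c(x)$, the theorem follows. ∎

## 4 Lower Bounds Without Planarity

In this section $G$ is the simple support graph, with *1-edges* and *half edges*. Shortcutting keeps the first visit to each vertex.

A *square* has left vertices $u_0,u_1$, right vertices $v_0,v_1$, half edges $u_iv_i$, and 1-edges $u_iv_{1-i}$. A *rope of length $m$* has squares $Q_1,\dots,Q_m$ in a row. There are two kinds.

- In a *plain* rope, half edges join $v_i$ in each square to $u_i$ in the next.
- In a *pinched* rope, a new *pinch vertex* lies between consecutive squares. Half edges join it to both right vertices of the first square and both left vertices of the second.

Every rope starts with a vertex $s$, joined by half edges to the left vertices of $Q_1$. It ends with five vertices $f_0,f_1,g_0,g_1,t$. These carry half edges $v_if_i$ from $Q_m$, a half edge $f_0f_1$, 1-edges $f_ig_i$, and a triangle $g_0g_1t$ of half edges.

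From $Q_1$ to $Q_m$, the vertices fall into *layers*: left pairs, right pairs, and pinch vertices. Edges join consecutive layers. We call the two half edges entering a square from the left a *link*, and likewise the two leaving it on the right.

Take two triangles $\alpha_1\alpha_2\alpha_3$ and $\beta_1\beta_2\beta_3$ of half edges. Attach rope $i$ by 1-edges $\alpha_is$ and $t\beta_i$, for $i=1,2,3$. The root is $\alpha_1$, and $c$ is the graph metric of $G$. Our three families are as follows.

| Family | Ropes | $n$ |
|---|---|---|
| (a) | three plain, of length $m$ | $12m+O(1)$ |
| (b) | one plain of length $9m$, two pinched of length $4m$ | $76m+O(1)$ |
| (c) | three pinched, of length $m$ | $15m+O(1)$ |

These graphs are not planar: a square, together with the contracted pieces on its two sides, gives a $K_{3,3}$ minor.

**Lemma 4.1.** *In each family, $(c,x)$ is a half-integral cycle cut instance and $x$ is optimal, with value $n$. The 1-tree contains all 1-edges. It also contains one uniform edge from each link and one uniform half edge from each square, all independently. In (a), $G$ is cubic and $x$ is an extreme point. In (a) and (b), $\mathrm{OPT}=n+O(1)$.*

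*Proof.* Every vertex has $x$-degree 2, and contracting two vertices joined by total value 1 preserves this. Such contractions reduce $V-r$ to a single vertex. First contract the 1-edges of the squares and the edges $f_ig_i$, and merge the resulting pairs. Then sweep along each rope. Finally contract the attaching 1-edges not incident to $r$, and merge the three remaining vertices other than $r$.

We prove feasibility and the cycle cut property by induction along this sequence. Both are trivial for two vertices. Suppose $u$ and $v$ are contracted next. Sets that do not separate them are covered by induction, except that $\{u,v\}$ splits into singletons. If $u\in S$, $v\notin S$, and $|S|\ge2$, then at least half the degree of $u$ leaves $S$. Hence
$$x(\delta(S))\ge x(\delta(S-u))\ge2 .$$
If $S$ is tight, it thus splits into the tight sets $\{u\}$ and $S-u$.

The contractions define a hierarchy $\mathcal T$. Each link, and the pair of half edges in each square, is a pair of cycle partners in it. This gives the distribution of $T$. Every feasible solution costs at least $n$, so $x$ is optimal.

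In (a), the 1-edges form a perfect matching. The half edges form disjoint triangles and cycles of length $4m+3$. As these cycles are odd, the degree equations determine $x$ from its entries equal to 0 or 1.

For the last claim, go out along one track of half edges of a plain rope and return along the other. Then go out along the second rope and back along the third, crossing every square by a Hamiltonian path. With $O(1)$ extra edges, this is a closed walk through all vertices. ∎

Within a square, $T$ is a path $p_1p_2p_3p_4$, where $p_1,p_3$ are left vertices and $p_2,p_4$ are right vertices. The square has a *left defect* if the left link edge of $T$ meets $p_3$. It has a *right defect* if the right link edge of $T$ meets $p_2$. Each defect indicator is, up to complementation, the sum modulo 2 of two consecutive choices of $T$ along the rope. So all defect indicators are independent fair bits.

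In a plain rope, a *clean run* is an interval of squares whose defects are exactly those at the links inside the interval. A square with no defect is a clean run of length 1. Distinct clean runs are disjoint.

For any join $J$, the multigraph $T+J$ has the same parity between every two consecutive layers of a rope, and on its attaching 1-edges. We call the rope *odd* or *even* accordingly. The cut around $\{\alpha_1,\alpha_2,\alpha_3\}$ shows that **at least one rope is even**.

**Lemma 4.2.** *Consider a rope of length $m$ with $D$ defective squares and, if it is plain, $N$ clean runs. The number of edges of $J$ in its squares and links is at least the following.*

| | odd | even |
|---|---|---|
| plain | $2(m-N)$ | $2m$ |
| pinched | $2D$ | $3m$ |

*Proof.* The tree has one edge in each link and three in each square. In an even rope, $J$ therefore needs an edge in every link and every square.

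In an odd rope, $J$ contains neither or both edges of a link. In the latter case, call the link *flipped*. Call a square *satisfied* if its flipped links are exactly those at which it has a defect. An unsatisfied square needs at least two edges of $J$, and two suffice. In a pinched rope no two squares share a link, so each defective square accounts for at least two edges.

In a plain rope, group the satisfied squares into maximal intervals joined by flipped links. An interval of $j$ squares has $j-1$ flipped links inside it. Either it is a clean run, or it has a further flipped link at one end, which meets no other interval. So the number of satisfied squares exceeds the number of flipped links by at most $N$. This gives the bound $2(m-N)$. ∎

We have $\mathbb ED=\frac34m$ and
$$\mathbb EN=\sum_{j=1}^m(m-j+1)4^{-j}=\tfrac m3-O(1).$$
Changing one defect bit changes $D$ or $N$ by at most 1. By the bounded differences inequality [McD89], both are within $m^{2/3}$ of their means with probability $1-o(1)$.

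Call a link between two squares of a plain rope *calm* if neither square has a defect at it. For a suitable constant $C$, with probability $1-o(1)$ every $C\log n$ consecutive squares include a square with no defect, a square with two defects, and, in a plain rope, a calm link. We call $T$ *typical* if all these events hold.

**Lemma 4.3.** *If $T$ is typical, there are a cheapest matching $M$ and an Eulerian tour of $T+M$ for which shortcutting saves only $O(\log n)$.*

*Proof.* Start with a minimum join $J$. We put it into a standard form on a *middle* portion of each rope, which omits $O(\log n)$ vertices.

*Even ropes.* Once each link has one edge of $J$, every square has exactly one left and one right vertex to correct, and these are adjacent. We may therefore let $J$ copy $T$ on all links between $Q_1$ and $Q_m$, and use one edge in each square. In $Q_2,\dots,Q_{m-1}$ this edge is $p_1p_4$. Among these squares, take the first and last with two defects. The middle runs from $p_3$ in the first to $p_2$ in the last.

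*Odd pinched ropes.* The middle lies strictly between the first and last pinch vertices. By the proof of Lemma 4.2, we may assume that no link between those vertices is flipped.

*Odd plain ropes.* A calm link is never flipped in a minimum join. Both adjacent squares would be unsatisfied, and unflipping it would save at least two edges. The middle lies between the first and last calm links. There we flip exactly the links inside clean runs, which attains the bound of Lemma 4.2.

In the middle of an odd rope, we correct each unsatisfied square with two of its edges of $T$. A decomposition of $J$ into paths now gives a cheapest matching $M$. In the middles, $J$ has maximum degree at most two, so this decomposition is forced.

We next describe trails through the middles. Call a walk *monotone* if it moves through the layers in a single direction. A monotone walk of length $O(\log n)$ is a shortest path, since a route through another rope has length $\Omega(n)$.

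In an even middle, $T+J$ consists of 4-cycles joined by doubled links. Split it into two trails with the same endpoints. The first is the path in $T$, and the second uses the remaining arc of each 4-cycle. Both are trails of $T+M$ once the paths of $J$ are replaced by their matching edges.

These trails change direction only at the two inner vertices of a three-edge arc. Such vertices have degree two in $T+M$ and cannot be skipped. By typicality, each trail meets one every $O(\log n)$ steps. So every portion of a trail between consecutive retained visits is a shortest path.

An odd middle is attached by a single edge at each end. By symmetry, suppose it is traversed from left to right. For a square outside all clean runs in a plain rope, or a defective square in a pinched rope, use the following order. Parentheses mark repeated visits.

| Defects | Edges of $M$ | Order |
|---|---|---|
| left | $p_1p_3$ | $p_3,p_1,p_2,(p_3),p_4$ |
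| right | $p_2p_4$ | $p_1,p_2,p_4,p_3,(p_2)$ |
| both | $p_1p_2,\ p_3p_4$ | $p_3,p_4,(p_3),p_2,p_1,(p_2)$ |

Cross a square with no defect in the order $p_1,p_2,p_3,p_4$. In a longer clean run, let primes denote the next square. Traverse every square but the last in the order
$$p_1,\ p_2,\ p_3',\ (p_2),\ p_3,\ p_4,$$
and continue to $p_1'$. Cross the last square in the order $p_1,p_2,p_3,p_4$. The visit to $p_3$ is a repeat in every square of the run except the first.

With one exception, each shortcut replaces two edges by a jump between distinct vertices that are in the same layer or two layers apart. Such a jump costs 2. The exception is $p_3',(p_2),(p_3),p_4$ inside a clean run. Its endpoints are non-adjacent and lie in consecutive layers, so they have no common neighbor and their distance is 3. None of these shortcuts saves anything.

Finally, replace each even middle by two parallel edges and each odd middle by one edge. The resulting multigraph is connected and Eulerian. Take an Eulerian tour starting at $r$ and substitute the trails above. Savings can occur only outside the middles or within $O(\log n)$ steps of their ends. ∎

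*Proof of Theorem 1.3.* Let $T$ be typical. By Lemma 4.2, up to lower-order terms, a plain rope costs the join at least $\frac43$ per square if it is odd and $2$ if it is even. For a pinched rope the costs are $\frac32$ and $3$. Since some rope is even, $c(M)$ is at least
$$\tfrac{14}3m-o(m),\qquad 30m-o(m),\qquad 6m-o(m)$$
in families (a), (b), and (c), respectively. Also $c(T)=n$. By Lemmas 4.1 and 4.3, the ratios are at least
$$\frac{12+14/3}{12}=\frac{25}{18},\qquad\frac{76+30}{76}=\frac{53}{38},\qquad\frac{15+6}{15}=\frac75,$$
up to $o(1)$. ∎

*Proof of Proposition 1.4.* Take family (c) with parameter $m$, and give every edge length $w=3k/2$. Replace each of the $6m$ 1-edges inside its squares by a pinched rope of length $k$, attached by two 1-edges. All the new edges have length 1. Let $c$ be the shortest-path metric.

Crossing a new rope costs at least $w$, so every edge of the support is a shortest path. The contraction argument of Lemma 4.1 applies, with the new ropes contracted first. It gives a half-integral cycle cut instance in which the choices of $T$ are independent as before. Its LP cost is
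$$c(x)=6m\,(5k+O(1))+w\,(9m+O(1)).$$

Fix $m$ and let $k\to\infty$. With probability $1-o(1)$, each new rope costs any join at least $w-o(k)$ if it is odd, and at least $2w-o(k)$ if it is even. A join $J$ induces a join $J'$ in the original instance (c), in which a replaced edge is used exactly when its rope is even. Hence
$$c(J)\ge 6mw+w|J'|-o(k).$$
By the preceding proof, the minimum of $|J'|$ has expectation at least $6m-o(m)$. Letting first $k$ and then $m$ tend to infinity, the lower limit of $\mathbb E[c(M)]/c(x)$ is at least
$$\frac{9+9}{30+27/2}=\frac{12}{29}.$$
Adding $\mathbb E[c(T)]=c(x)$ completes the proof. ∎
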